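# Critical Damping and Supervisor Hunting in Adaptive Sliding Control for the More Electric Aircraft

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a More Electric Aircraft, one converter can both recharge the battery and use it to relieve an overloaded generator. Cavallo, Canciello and Russo assign these tasks to two adaptive sliding controllers, coordinated by a hysteresis supervisor and a region-of-attraction test. We ask whether such a supervisor ever stops switching. We consider motions on the sliding manifold, a fixed current limit, and a constant overload that requires the battery to discharge. Under explicit inequalities on the parameters, and within an explicit interval of stabilising gains, there is an exact threshold: the gain at which the current limiting loop is critically damped. Up to this gain the supervisor switches once and the state converges. Above it, for every sufficiently narrow hysteresis band, the supervisor switches forever, and the oscillation does not shrink with the band. For the published circuit and the published band, we also give gains and integrator limits for which the switching never stops, although both modes are exponentially stable and every commutation occurs in the region of attraction of the incoming mode.

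## 1 Introduction

The generator of an aircraft can be made lighter if the battery covers its overloads. The device that allows this is a bidirectional Buck-Boost Converter Unit (BBCU), placed between the high voltage (HV) and low voltage (LV) buses. It normally recharges the battery (Mode 1), and it holds the generator current at a prescribed limit during an overload (Mode 2). A supervisor selects the objective.

Switching among stable systems can destroy stability [2]. For this reason, the BBCU designs in [1], [3], [4] enable a commutation only when the state lies in the Region of Attraction (ROA) of the next controller. Related designs use common Lyapunov functions [5], or second-order sliding modes with uniting control [6]. In [1], which is our starting point, the two modes share one sliding manifold and adapt its slope by two different laws. A hysteresis band on the generator current prevents fast switching.

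The ROA test tells what the incoming controller would do if it were left in charge. It does not tell whether it will be left in charge. This suggests the following question: *under a constant overload, when does the supervisor settle, and when does it alternate between the two modes forever?* The latter behaviour will be called *hunting*.

Two lines of work are close to this question. Richter [7] proves stability of selector schemes built from sliding regulators, under minimum-phase assumptions. These fail for the generator current when the battery discharges. Makarenkov [8] proves that hysteresis turns a stable switched equilibrium of a planar system into a limit cycle, which shrinks to a point with the band. The oscillation found here does not shrink. We are not aware of an earlier criterion for the termination of switching in the scheme of [1].

The mechanism is as follows. If Mode 2 overshoots, the generator current falls below the band and Mode 1 is restored. Mode 1 reduces the discharge current, which releases inductor energy into the HV bus. This hides the overload from the supervisor until much of the work of Mode 2 has been undone. Mode 2 then restarts far from its equilibrium.

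Theorem 1 shows that, for sliding motions and under the assumptions of Section 3.1, the linearisation of Mode 2 decides this large-signal behaviour. Real poles give a single commutation, and complex poles give hunting for all sufficiently narrow bands. Theorem 2 exhibits hunting in the circuit of [1], with its 0.5 A band and modified gains, while every commutation passes the exact ROA test.

Section 2 recalls the model. Section 3 contains the general results, first for the single modes and then for the supervisor. Section 4 treats the circuit of [1], and Section 5 concludes.

## 2 BBCU Model

Let $x_1$ be the inductor current, and let $x_2$, $x_3$ be the HV and LV capacitor voltages. The model of [1] is

$$
L\dot x_1=ux_2-x_3,\qquad C_H\dot x_2=\frac{E_H}{R_H}-Gx_2-ux_1,\qquad \tau\dot x_3=E_L+R_Lx_1-x_3. \tag{1}
$$

Here $E_H,R_H$ describe the generator, $E_L,R_L$ describe the battery, $R_D$ is the constant load, and

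$$
G=\frac1{R_H}+\frac1{R_D},\qquad \alpha=\frac G{C_H},\qquad \tau=R_LC_L .
$$

The generator current is $I_g=(E_H-x_2)/R_H$, and its limit $I_{OL}$ is fixed. Set

$$
\bar x_2=E_H-R_HI_{OL},\qquad p=\bar x_2-x_2=R_H(I_g-I_{OL}).
$$

With $\sigma=kx_2-x_1$, the control is $u=1$ for $\sigma>0$ and $u=0$ otherwise. The slope $k$ obeys

$$
\dot k=\gamma_1(\bar x_1-x_1)\quad\text{(Mode 1)},\qquad\qquad \dot k=-\gamma_2p\quad\text{(Mode 2)}, \tag{2}
$$

where $\gamma_1,\gamma_2,\bar x_1>0$. As suggested in [1, Remark 1], the integrator is saturated. We take $k\in[-K,K_0]$ with $0<K_0\le K$, and set $\dot k=0$ when (2) points out of this interval.

The supervisor uses the band $[I_{OL}-\eta,I_{OL}+\eta]$ of [1, Section 3.3]. With $h=R_H\eta$, it passes from Mode 1 to Mode 2 when $p$ reaches $h$, and back when $p$ reaches $-h$. The states $x$ and $k$ are continuous at commutations.

A *sliding solution* is a solution of (1)–(2) with $\sigma\equiv0$ and $u(t)\in[0,1]$, in the sense of equivalent control [9]. Define

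$$
\Delta=\frac{\bar x_2}{R_D}-I_{OL},\qquad F(k)=\Delta+E_Lk+R_L\bar x_2k^2,
$$

$$
M(k)=C_H+Lk^2,\qquad y=x_3-E_L-R_L\bar x_2k .
$$

Note that $F(k)+ky=\Delta+kx_3$. The second equation of (1) reads

$$
C_H\dot p=\Delta-Gp+ux_1. \tag{3}
$$

Eliminating $u$ by means of $x_1=kx_2$ gives, in both modes,

$$
M\dot p=F-Gp+ky+Lkx_2\dot k,\qquad \tau\dot y=-y-R_Lkp-R_L\tau\bar x_2\dot k. \tag{4}
$$

## 3 BBCU Control

We first fix an invariant operating region. We then study the two modes separately, and finally their interaction.

### 3.1 Operating Region

Choose $0<X_2^-<\bar x_2<X_2^+$ such that

$$
(G+K)X_2^-\le E_H/R_H\le(G-K)X_2^+ .
$$

Put $X_3^\pm=E_L\pm R_LKX_2^+$ and $d_0=\tau R_LX_2^+/L$. We require $2R_LKX_2^+\le E_L$ and $X_3^+\le X_2^-$. Let $\Omega$ be the compact set given by

$$
\sigma=0,\quad -K\le k\le K_0,\quad X_i^-\le x_i\le X_i^+\ \ (i=2,3),\quad |x_3-E_L-R_Lx_1|\le d_0 .
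$$

**Lemma 1 (Invariance).** *A sliding solution starting in $\Omega$ stays in $\Omega$, whatever the sequence of modes. In $\Omega$,*

$$
|y|\le d_0+R_LK|p|,\qquad |\dot x_3|\le d_0/\tau. \tag{5}
$$

*Proof.* Since $|ux_1|\le K|x_2|$, scalar comparison in (1) preserves the bounds on $x_2$, and then those on $x_3$. Hence $|\dot x_1|\le X_2^+/L$. The variable $d=x_3-E_L-R_Lx_1$ satisfies $\dot d=-d/\tau-R_L\dot x_1$, which preserves $|d|\le d_0$. Finally, $y=d-R_Lkp$ and $\tau\dot x_3=-d$. ∎

In particular $\dot p$ is bounded, so commutations cannot accumulate in finite time.

We consider an overload that needs the battery and that the battery can cover:

$$
F(-K)<0<F(0)=\Delta. \tag{A1}
$$

The function $F$ is increasing on $[-K,K_0]$, so it has a single zero $k^*=-\kappa<0$ there. The equilibrium of Mode 2 is $k=k^*$, $p=y=0$. Write

$$
F_1=F'(k^*)>0,\qquad M^*=M(k^*),\qquad x_3^*=F_1+R_L\bar x_2\kappa,
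$$

so that $\Delta=\kappa x_3^*$. Introduce the rates

$$
\omega_0=\frac{F_1}{L\bar x_2\kappa},\qquad \omega_1=\frac{X_3^+}{LX_2^-\kappa}.
$$

The remaining assumptions on the parameters are

$$
X_3^-+L\gamma_1X_2^-\bar x_1\ge2x_3^*, \tag{A2}
$$

$$
\alpha\tau\le3/5,\qquad d_0\le F_1/4, \tag{A3}
$$

$$
L\kappa^2\le C_H,\qquad G/M^*\ge26\,\omega_1^2/\omega_0. \tag{A4}
$$

Condition (A2) excludes a very slow charging loop. Conditions (A3) and (A4) require the capacitor voltages to be fast compared with the inductor current, and the discharge to be moderate. They imply

$$
\omega_0+\frac{R_L}{L}=\frac{x_3^*}{L\bar x_2\kappa}<\omega_1\le\frac{\alpha}{26}<\frac1{40\tau}. \tag{6}
$$

The gain of Mode 2 ranges over

$$
\gamma^-:=\frac{40R_LK}{L\bar x_2}\ \le\ \gamma_2\ \le\ \gamma^+:=\frac{G}{L\bar x_2\kappa}. \tag{A5}
$$

Assumptions (A1)–(A5) hold throughout the rest of Section 3.

### 3.2 Low-Level Control

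The first result locates the states at which Mode 1 hands over. Define the *entry set*

$$
\mathcal E=\{(k,x)\in\Omega:\ k\ge-\kappa/2,\ \ 0\le p\le\Delta/G\}.
$$

It does not depend on $\eta$, and it does not contain the equilibrium of Mode 2.

**Lemma 2 (Handover).** *Let $0<h<\Delta/G$. Along a sliding solution in $\Omega$ defined for all $t\ge0$, every Mode 1 phase that starts with $p<h$ ends in finite time, at a point of $\mathcal E$.*

*Proof.* While $k\le0$ we have $\dot k\ge\gamma_1\bar x_1$. In an endless phase, $k$ would therefore be eventually nonnegative. Then (3) would give $C_H\dot p\ge\Delta-Gh>0$ forever, which is impossible.

At the end of the phase, $p=h$ and $\dot p\ge0$ from the left. If $k<0$ at that instant, (4) and (A2) give

$$
0\le\Delta-Gh-|k|\,(x_3+Lx_2\gamma_1\bar x_1)\le(\kappa-2|k|)\,x_3^* .
$$

Hence $k\ge-\kappa/2$. ∎

We now turn to Mode 2. Set

$$
z=k-k^*,\qquad a=\tau\bar x_2\gamma_2,\qquad b=L\bar x_2\gamma_2,\qquad D=G-b\kappa .
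$$

Then (A5) says that $R_LK\le b/40$ and $D\ge0$, while $F=F_1z+R_L\bar x_2z^2$. Off saturation, (4) becomes

$$
\begin{aligned}
\dot z&=-\gamma_2p,\\
M\dot p&=F-(G+bk)p+L\gamma_2kp^2+ky,\\
\tau\dot y&=-y+R_L(a-k)p .
\end{aligned} \tag{7}
$$

Its linearisation at the origin is

$$
\dot z=-\gamma_2p,\qquad M^*\dot p=F_1z-Dp-\kappa y,\qquad \tau\dot y=-y+R_L(a+\kappa)p. \tag{8}
$$

With $J=R_L\kappa(a+\kappa)$, the characteristic polynomial of (8) is proportional to

$$
q(s)=(M^*s^2+Ds+\gamma_2F_1)(1+\tau s)+Js .
$$

Define the *critical gain*

$$
\gamma_c=\max_{0<\rho\le\alpha}\Gamma(\rho),\qquad 
\Gamma(\rho)=\frac{G-M^*\rho+R_L\kappa^2/(1-\rho\tau)}{F_1/\rho+\bar x_2\kappa\,\bigl(L-R_L\tau/(1-\rho\tau)\bigr)}. \tag{9}
$$

The denominator is positive by (A3) and (6), and $\Gamma(0^+)=0$.

**Lemma 3 (Critical damping).** *The polynomial $q$ is Hurwitz. Its roots $-\rho_1,-\rho_2,-\rho_3$ can be labelled so that*

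$$
0.95<\rho_3\tau<1,\qquad (\rho_1+\rho_2)\tau<0.65 .
$$

*The numbers $\rho_1,\rho_2$ are real if and only if $\gamma_2\le\gamma_c$. Moreover, $\gamma_c<\gamma^+$.*

*Proof.* The coefficients of $q$ are positive, and

$$
(M^*+D\tau)(D+\gamma_2F_1\tau+J)>M^*\tau\gamma_2F_1 .
$$

So $q$ is Hurwitz by the Routh criterion. Write $q(-\rho)=\rho(1-\rho\tau)f(\rho)$, where

$$
f(\rho)=M^*\rho-D+\frac{\gamma_2F_1}{\rho}-\frac J{1-\rho\tau}.
$$

By (6) and (A5), $J=R_L\kappa^2+(R_L\tau/L)b\kappa\le b\kappa/20$. For $\alpha\le\rho\le0.95/\tau$ this gives

$$
f(\rho)>M^*\rho-G+b\kappa-20J\ge0 .
$$

Since $f\to-\infty$ as $\rho\uparrow1/\tau$, there is a zero $\rho_3\in(0.95/\tau,1/\tau)$. The identity $\rho_1+\rho_2+\rho_3=1/\tau+D/M^*$ and (A3) give the bound on $\rho_1+\rho_2$.

It follows that $\rho_1,\rho_2$ are real exactly when $f$ vanishes somewhere in $(0,\alpha]$. On that interval $f$ has the sign of $\gamma_2-\Gamma$. This proves the equivalence.

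Finally, at $\gamma_2=\gamma^+$ we have $D=0$ and $\gamma_2F_1=G\omega_0$. By (A3) and (A4), also $J\le(R_L/L)C_H(1+\alpha\tau)\le1.6\,\omega_1M^*$. Hence, on $(0,\alpha]$,

$$
f\ge2\sqrt{M^*G\omega_0}-4\omega_1M^*\ge(2\sqrt{26}-4)\,\omega_1M^*>0 .
$$

Thus $\gamma^+>\gamma_c$. ∎

An *arc* will mean a sliding solution that starts in $\mathcal E$ and uses Mode 2 throughout. The next lemma shows that along an arc the generator stays overloaded until $k$ reaches $k^*$. Put

$$
\nu=F_1/\kappa,\qquad Z=\nu z+\tfrac14bp-|y| .
$$

**Lemma 4 (Descent).**

*(i) Along an arc, $Z>0$ and $p>0$ for all $t>0$ preceding the first zero of $z$.*

*(ii) If an arc has $p\ge0$ on $[0,\infty)$, then $z>0$ throughout and $(z,p,y)\to0$.*

*Proof.* (i) If $z\ge\kappa/2$ and $p\ge0$, then (5), (A3) and (A5) give

$$
|y|\le\tfrac12\nu z+\tfrac1{40}bp, \tag{10}
$$

so $Z>0$. This covers the initial point.

At a point with $p=0$ and $Z>0$ we have $\dot p>0$. For $k\ge0$ this follows from (3). For $k<0$ it follows from $M\dot p\ge F_1z-\kappa|y|=\kappa Z$. Thus $p$ stays positive for $t>0$ as long as $Z$ and $z$ do.

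Suppose that $Z$ first vanishes at a point with $z>0$. There $p\ge0$ and $y\ne0$, and (10) forces $z<\kappa/2$. In particular $-\kappa<k<0$, and (4) gives

$$
M\dot p\ge F_1z-Gp-\kappa|y|=-(G+\tfrac14b\kappa)p .
$$

Hence $\dot p\ge-\frac54\alpha p$. Also,

$$
\frac{d|y|}{dt}\le-\frac{\nu z+bp/4}{\tau}+R_L\bar x_2\gamma_2p+\frac{bp}{40\tau}.
$$

By (6), $\gamma_2(\nu+R_L\bar x_2)=\gamma_2x_3^*/\kappa\le b\omega_1$. Therefore

$$
\dot Z\ge\frac{\nu z}\tau+\frac{bp}{4\tau}\Bigl(\frac9{10}-\frac54\alpha\tau-4\omega_1\tau\Bigr)>0 ,
$$

which is impossible at a first zero.

(ii) The slope $k$ is nonincreasing, so it has a limit $k_\infty$ and $\dot k$ is integrable. Regard (4) as a linear system in $(p,y)$. Its matrix tends to a Hurwitz matrix, and its input is the sum of a convergent term and an integrable one. Thus $(p,y)$ converges, with

$$
p_\infty=\frac{F(k_\infty)}{G+R_Lk_\infty^2},\qquad y_\infty=-R_Lk_\infty p_\infty .
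$$

Since $p_\infty\ge0$, we have $k_\infty\ge k^*$, and the lower saturation is never reached. Then $p=-\dot k/\gamma_2$ is integrable, so $p_\infty=0$ and $k_\infty=k^*$.

If $z$ vanished at a finite time, it would remain zero, and so would $p$ and $y$ by (7). This contradicts uniqueness for the smooth system (7). ∎

The next two lemmas show that the poles decide whether $k$ crosses $k^*$. The first uses a trapping region bounded by an invariant subspace of the linearisation. This idea is familiar from the study of minimal speeds of travelling fronts [10].

**Lemma 5 (Real poles exclude overshoot).** *If $\gamma_2\le\gamma_c$, then $z>0$ along every arc.*

*Proof.* Let $\rho=\rho_1\le\rho_2$, so that $\rho\tau<1/3$. Define

$$
\lambda=\frac{F_1}{M^*\rho},\qquad \beta=\frac{\kappa\tau}{M^*(1-\rho\tau)},\qquad \ell=\lambda z+\beta y-p,\qquad r=\gamma_2\lambda .
$$

Since $f(\rho)=0$, we have $\dot\ell=-\rho\ell$ along the linear system (8). We also have

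$$
\beta\nu\le\lambda/2,\qquad \beta b\le\tfrac32\alpha\tau\le0.9,\qquad r>4\omega_1. \tag{11}
$$

Only the last inequality needs an argument. The product of the roots of $q$ gives $r=\tau\rho_2\rho_3\ge0.95\rho$. Using $f(\rho)=0$ and $b\kappa=M^*r\rho/\omega_0$, we obtain

$$
\frac G{M^*}\le\rho+r+\frac{r\rho}{\omega_0}\le\frac{2r+r^2/\omega_0}{0.95}.
$$

If $r\le4\omega_1$, the right-hand side is below $26\omega_1^2/\omega_0$, contrary to (A4).

*Entering the region $\ell>0$.* Let $P=\omega_1\kappa/\gamma_2=X_3^+/(L\gamma_2X_2^-)$. Then $P>x_3^*/b\ge\Delta/G$. At a point with $k\ge0$ and $p=P$,

$$
M\dot p=\Delta-GP+k(x_3-L\gamma_2x_2P)<0 .
$$

If $k$ stays positive, there is nothing to prove. Otherwise let $t_0\ge0$ be the first time with $k\le0$. At $t_0$ we have $p\le P$ and $z\ge\kappa/2$, so $\lambda z>2P$ by (11). From (10) and (11),

$$
\ell(t_0)\ge\tfrac34\lambda z-1.0225\,p>0 .
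$$

*Remaining in it.* For $t\ge t_0$, and as long as $z>0$, Lemma 4 gives $-\kappa<k\le0$, $p\ge0$ and $Z>0$. Hence $\beta|y|\le\lambda z/2+0.225p$, and

$$
\ell\ge0\ \Rightarrow\ p\le2\lambda z,\qquad\qquad \ell=0\ \Rightarrow\ p\ge0.4\lambda z. \tag{12}
$$

Let $\Phi=(F_1z-Dp-\kappa y)/M^*$. Subtracting (8) from (7) at a point where $\ell=0$ gives the identity

$$
M\dot\ell=bzp-R_L\bar x_2z^2-L\gamma_2kp^2-\frac{M\beta R_L}{\tau}zp-\bigl[(M^*-M)\Phi+zy\bigr].
$$

The term $-L\gamma_2kp^2$ is nonnegative, and $M\beta R_L/\tau\le\frac32R_L\kappa\le0.0375\,b$.

To bound the bracket, note that $M^*-M=Lz(\kappa+|k|)$ and $\Phi\le\kappa(\nu z-y)/M^*$. The number $\theta=L\kappa(\kappa+|k|)/M^*$ lies in $[0,1]$ by (A4). The bracket is therefore at most

$$
z\bigl(\theta\nu z+(1-\theta)y\bigr)\le z\bigl(\nu z+\tfrac14bp\bigr).
$$

Combining these bounds with (6), (11) and (12),

$$
\frac{M\dot\ell}{z}\ge0.7\,bp-(\nu+R_L\bar x_2)z\ge L\bar x_2z\,(0.28\,r-\omega_1)>0 .
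$$

So $\ell$ stays positive. By (12), $\dot z\ge-2rz$, and $z$ cannot vanish in finite time. ∎

**Lemma 6 (Complex poles force overshoot).** *If $\gamma_2>\gamma_c$, there exist $T,h_0>0$ such that every arc defined on $[0,T]$ reaches $p=-h_0$ in that interval.*

*Proof.* Otherwise, for each integer $j\ge1$ there is an arc on $[0,j]$ with $p>-1/j$. These arcs lie in $\Omega$ and are uniformly Lipschitz, so a subsequence converges locally uniformly. The limit is an arc, because $\mathcal E$ is closed and because (1) with $u\in[0,1]$, together with the saturated integrator, is a differential inclusion with closed graph and convex values.

The limit has $p\ge0$ on $[0,\infty)$. By Lemma 4, its state $\xi=(z,p,y)$ is never zero, tends to zero, and stays in the closed convex pointed cone

$$
\mathcal C=\{z\ge0,\ p\ge0,\ Z\ge0\}.
$$

Let $A$ be the matrix of (8). Choose $t_j\to\infty$ with $\xi(t_j)/|\xi(t_j)|\to\xi_0$. Then $\xi(t_j+t)/|\xi(t_j)|\to e^{At}\xi_0$ for each $t\ge0$. Thus

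$$
\mathcal C_0=\{\xi:\ e^{At}\xi\in\mathcal C\text{ for all }t\ge0\}
$$

is a nonzero closed convex pointed cone, invariant under $e^{At}$.

We now use the usual Perron–Frobenius argument. Brouwer's theorem, applied on a compact base of $\mathcal C_0$, gives a real eigenvector of $e^{At}$ in $\mathcal C_0$. Since $\rho_1,\rho_2$ are not real, for small $t>0$ this must be the eigenvector of $A$ for $-\rho_3$.

By (8), that vector has $p=\rho_3z/\gamma_2$. Being a nonzero element of $\mathcal C$, it has $z,p>0$. Since $M^*\rho_3>G$, it also satisfies

$$
\kappa y=F_1z+(M^*\rho_3-D)p>F_1z+b\kappa p .
$$

Hence $Z<0$, a contradiction. ∎

### 3.3 High-Level Control

We can now answer the question of the Introduction.

**Theorem 1 (Exact hunting threshold).** *Assume the conditions of Section 3.1, including (A1)–(A5), and let $0<\eta<\Delta/(GR_H)$. Consider the sliding solutions of the supervised system that are defined for all $t\ge0$ and start in $\Omega$, in Mode 1, with $I_g<I_{OL}+\eta$. Let $\gamma_c$ be given by (9).*

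*(a) If $\gamma_2\le\gamma_c$, each such solution switches exactly once. Afterwards $k$ decreases monotonically and the state converges to the equilibrium of Mode 2.*

*(b) If $\gamma_2>\gamma_c$, there exist $\eta_0,\delta>0$, independent of $\eta$ and of the solution, with the following property. For $\eta<\eta_0$, each such solution switches infinitely many times. In every Mode 2 phase, $k$ sweeps the whole interval $[k^*,k^*/2]$ and $I_g$ reaches at least $I_{OL}+\delta$.*

*In both cases the equilibrium of Mode 2 is locally exponentially stable on the manifold.*

*Proof.* The last claim follows from Lemma 3. By Lemma 2, every Mode 1 phase ends, and the next Mode 2 phase is an arc.

(a) By Lemmas 5 and 4(i), $p$ stays positive along the first arc, so the supervisor never returns to Mode 1. Convergence follows from Lemma 4(ii).

(b) Take $T,h_0$ from Lemma 6 and set $\eta_0=h_0/R_H$. For $\eta<\eta_0$, every Mode 2 phase ends within time $T$. There are therefore infinitely many commutations.

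Each such phase starts with $k\ge k^*/2$, and by Lemma 4(i) it cannot end before $k$ reaches $k^*$. During this descent $\int p\,dt\ge\kappa/(2\gamma_2)$. Hence we may take $\delta=\kappa/(2\gamma_2R_HT)$. ∎

**Remark 1 (Design rule).** If the small coupling $J$ is neglected, the condition $\gamma_2\le\gamma_c$ becomes

$$
G-\gamma_2L|x_1^*|\ge2\sqrt{\gamma_2M^*F_1},\qquad x_1^*=k^*\bar x_2 .
$$

Mode 2 alone is already stable when the left-hand side is nonnegative. The right-hand side is the extra damping that the supervisor needs in order to settle for all band widths.

**Remark 2 (Large bus capacitors).** The proof of part (b) uses (A4) only through $\omega_1\tau\le1/40$, which does not involve $C_H$. Also, $\gamma_c\to0$ as $C_H\to\infty$, by (9). With a large enough HV capacitor, every gain in (A5) therefore falls under part (b).

## 4 Application to the Aeronautic Case Study

Theorem 1 concerns solutions that keep sliding. We now verify this property for the circuit of [1], and then prove hunting with the band used there. No simulation is involved.

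The data of [1], with the heaviest load considered there, are:

| Parameter | Value | Parameter | Value |
|---|---|---|---|
| $E_H$ | 270 V | $E_L$ | 28 V |
| $R_H$ | 0.1 Ω | $R_L$ | 0.1 Ω |
| $C_H$ | 0.8 mF | $C_L$ | 0.4 mF |
| $L$ | 10 mH | $R_D$ | 15 Ω |
| $\bar x_1$ | 10 A | $I_{OL}$ | 16 A |

All numbers below are in SI units. We choose

$$
K=0.0755,\qquad K_0=0.038,\qquad X_2^-=266,\qquad X_2^+=271 .
$$

Then $\bar x_2=268.4$, $\tau=4\cdot10^{-5}$, $d_0=0.1084$, and

$$
\begin{gathered}
G\approx10.0667,\quad \alpha\approx12583,\quad \Delta\approx1.8933,\quad \kappa\approx0.072683,\quad F_1\approx24.098,\\
M^*\approx8.528\cdot10^{-4},\quad X_3^-\approx25.954,\quad X_3^+\approx30.046,\quad F(-K)\approx-0.0677,\\
\omega_0\approx123.5,\qquad \omega_1\approx155.4 .
\end{gathered}
$$

The conditions defining $\Omega$ and (A1)–(A4) hold for both $\gamma_1=2$ and $\gamma_1=4$. The three gains are

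$$
\gamma^-\approx0.113,\qquad \gamma_c\approx42.1,\qquad \gamma^+\approx51.6 .
$$

### 4.1 Persistence of Sliding

Put $n=\Delta-Gp$. On the manifold,

$$
\dot\sigma=\frac{x_2M}{LC_H}(u_{eq}-u),\qquad u_{eq}=\frac{C_HN}{x_2M},\qquad N=x_3-\frac{Lkn}{C_H}+Lx_2\dot k .
$$

If $0<N<266$, then $0<u_{eq}<1$. Both switch positions then push the state towards the manifold, and the switched converter cannot leave it.

**Lemma 7 (Persistence).** *For the above data and $0<\gamma_2\le49.6$, the inequality $0<N<266$ holds:*

*(i) in Mode 1, on all of $\Omega$ if $\gamma_1=2$, and on $\Omega\cap\{k\ge0\}$ if $\gamma_1=4$;*

*(ii) along every arc, for as long as $p\ge-0.3$.*

*Proof.* In $\Omega$ we have $-2.6\le p\le2.4$ and $-22.3\le n\le28.1$, which give

$$
4.9\le x_3-Lkn/C_H\le56.6 .
$$

In the two cases of (i), $Lx_2\dot k$ lies in $[-1.7,166]$ and in $[-3.3,109]$ respectively. This proves (i).

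The same bound proves (ii) when $k$ is saturated or $-0.3\le p\le0$, and it proves $N<266$ when $p>0$. It remains to show that $N>0$ for $p>0$ off saturation. With $\Theta=\gamma_2x_2-\alpha k$, we then have

$$
N=\Bigl(x_3-\frac{Lk\Delta}{C_H}\Bigr)-Lp\,\Theta=\Bigl(x_3-\frac{L\gamma_2x_2\Delta}{G}\Bigr)+\frac{Ln\Theta}{G}. \tag{13}
$$

The first bracket lies in $[25,31.9]$. The second exceeds $0.9$, since $x_2\le\bar x_2$. On $\mathcal E$ we have $p,n\ge0$, so one of the two forms shows that $N>0$, whatever the sign of $\Theta$.

Suppose that $N$ has a first zero. The first form gives $\Theta\ge25/(2.4L)>1040$, so $2\gamma_2p<\Theta/4$. The second gives $-Ln\Theta/C_H>0.9\alpha$. At this point $u_{eq}=0$, so $\dot p=n/C_H$ and $\dot n=-\alpha n$. Differentiating $N$ and using (5),

$$
\dot N=\dot x_3-\frac{Ln}{C_H}(\Theta-2\gamma_2p)\ge-2710+\tfrac34\cdot0.9\,\alpha>0 .
$$

This is impossible at a first zero. ∎

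Under supervision, Mode 2 has $p\ge-h>-0.19$. Thus for $\gamma_1=2$ and $\gamma^-\le\gamma_2\le49.6$, every initial state allowed in Theorem 1 produces a solution that slides for all time. Both cases of the theorem occur in this range.

### 4.2 Scenario 1: Nominal Gains

Take $\gamma_1=\gamma_2=4$, as in [1]. A Mode 1 motion that starts with $k\ge0$ keeps $k\ge0$. By Lemma 7 and Theorem 1(a), a step to $15\,\Omega$ from any charging steady state in $\Omega$ causes exactly one commutation, followed by convergence.

The same results settle the abrupt step from $17\,\Omega$ to $15\,\Omega$ within Mode 2. The ROA estimates of [1] could not certify this step, and $I_{OL}$ was temporarily raised for that reason. The steady state for $17\,\Omega$ has $p=0$ and $k\approx0.0075$, so it lies in $\mathcal E$. By Lemmas 4, 5 and 7, the step converges with monotone $k$ and with $I_{OL}$ unchanged.

### 4.3 Scenario 2: Hunting Within the Regions of Attraction

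**Theorem 2 (The ROA test does not ensure convergence).** *Take the above data, with $\gamma_1=2$, $\gamma_2=49.6$ and $0<\eta\le0.5$ A. The equilibria of both modes are locally exponentially stable on the manifold. Every solution that starts in $\Omega$, in Mode 1, with $I_g<I_{OL}+\eta$, slides for all time and switches infinitely often. Yet at every commutation the state belongs to the region of attraction of the mode being activated.*

*Proof.* Sliding follows from Lemma 7. For this gain,

$$
b\approx133.126,\qquad a\approx0.5325,\qquad D\approx0.3906,\qquad K-\kappa\approx0.002817 .
$$

On $(0,\alpha]$ we have $f\ge2\sqrt{M^*\gamma_2F_1}-D-2.5J>1.6$, which confirms that $\gamma_2>\gamma_c$.

*Bounds along an arc.* Here $\Theta>12700$, so $N>0$ and (13) give $p<0.26$ off saturation. At $k=-K$ with $p\ge0$, (4) and (5) give $M\dot p<-0.05$. Hence $p<0.26$ throughout, and a stay at $k=-K$ ends in finite time with $p=0$ and $\dot p<0$.

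As long as $|p|\le0.26$, the equation for $y$ gives

$$
|y(t)|\le0.13\,e^{-t/\tau}+0.26\,R_L(a+K).
$$

Since $z(0)\ge\kappa/2$ and $|\dot z|\le12.9$, more than $31\tau$ elapses before $z\le0.02$. Thus

$$
|y|<0.01585\quad\text{and}\quad|ky|<0.0012\qquad\text{whenever } z\le0.02. \tag{14}
$$

*Every Mode 2 phase ends.* Suppose that an arc has $p>-0.05$ for all $t\ge0$. By Lemmas 4 and 6, $z$ decreases to $0$ in finite time. Let $W=\gamma_2M(k)p^2/2$. Off saturation and where $p\ne0$, (7) gives

$$
\frac{dW}{dz}=-F+(D+bz)p-ky .
$$

We follow $W$ through three stages, using (14) in each.

1. Let $z$ fall from $0.02$ to $0$. Where $p\le0.12$,
$$-dW/dz\ge8.1z-0.0482 .$$
If $p\le0.12$ throughout, integration gives $W>6\cdot10^{-4}$ at $z=0$. Otherwise, at the last point with $p\ge0.12$ we have $W>2.95\cdot10^{-4}$, since $M>8.27\cdot10^{-4}$. The loss after that point is at most $0.0482^2/16.2<1.44\cdot10^{-4}$. In both cases $W>1.5\cdot10^{-4}$ at $z=0$.

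2. Let $s=-z$ grow from $0$, with $s\le K-\kappa<0.00282$. Where $W\le1.5\cdot10^{-4}$ we have $p\le0.085$, and
$$dW/ds\ge-24.1s-0.085(0.391-133s)-0.0012\ge-12.8s-0.0345 .$$
The total loss is below $1.49\cdot10^{-4}$. So $W$ stays positive, and $k$ reaches $-K$.

3. The arc leaves $k=-K$ with $p$ becoming negative. While $-0.05<p<0$ and $s>0$,
$$dW/dz\ge24s-0.05(0.391-133s)-0.0012\ge30.6s-0.0208 .$$
This is positive for $s\ge0.0007$, so $W$ grows until $s=0.0007$. Integration over $0.0007\le s\le0.0028$ gives $W>6.8\cdot10^{-5}$. But $|p|\le0.05$ implies $W<5.4\cdot10^{-5}$.

This is a contradiction. Since $h\le0.05$, every Mode 2 phase ends. By Lemma 2, the supervisor switches infinitely often.

*Mode 2 alone attracts $\mathcal E$.* Local exponential stability follows from Lemma 3. Let

$$
V=\tfrac12Mp^2+\tfrac12C_Ly^2+\frac1{\gamma_2}\int_{k^*}^kF(\zeta)\,d\zeta .
$$

Off saturation,

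$$
\dot V=-(G+bk)p^2+apy-y^2/R_L .
$$

This is uniformly negative definite in $(p,y)$, because $G-bK>0.015>R_La^2/4$. On the lower saturation, $\dot V=F(-K)p-Gp^2-y^2/R_L$ with $F(-K)p\le0$.

When an arc first reaches $z=0$, the bounds above give $V<3\cdot10^{-5}$. From then on, $V<3\cdot10^{-5}$ forces $|p|<0.3$ and $k<0$, so sliding persists by Lemma 7. The functions $p,y$ are Lipschitz and square integrable, hence they tend to zero. Any limit of time shifts of the arc has $p=y=0$ and constant $k$, so $F(k)=0$ by (4). Therefore $k\to k^*$.

*Mode 1 alone attracts $\Omega$.* Its equilibrium is

$$
x_1^\circ=10,\qquad x_2^\circ\approx268.10,\qquad x_3^\circ=29,\qquad k^\circ\approx0.0373 .
$$

In $\Omega$, the Mode 1 law points inward at both integrator limits, so saturation is inactive. Denoting deviations from the equilibrium by tildes, we have

$$
\tilde x_1=x_2\tilde k+k^\circ\tilde x_2,\qquad \dot{\tilde k}=-\gamma_1\tilde x_1,\qquad \tau\dot{\tilde x}_3=R_L\tilde x_1-\tilde x_3,
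$$

$$
M\dot{\tilde x}_2=-G\tilde x_2-x_3\tilde k-k^\circ\tilde x_3+L\gamma_1kx_2\tilde x_1 .
$$

Write $\|\cdot\|=\limsup_{t\to\infty}|\cdot|$. The first three relations give, in turn,

$$
\|\tilde k\|\le1.5\cdot10^{-4}\|\tilde x_2\|,\qquad \|\tilde x_1\|\le0.08\|\tilde x_2\|,\qquad \|\tilde x_3\|\le0.008\|\tilde x_2\| .
$$

The fourth then gives $G\|\tilde x_2\|\le0.04\|\tilde x_2\|$. Hence all the deviations tend to zero.

Finally, the eigenvalues $s$ of the linearisation of Mode 1 solve

$$
M(k^\circ)s+G+\gamma_1C_Hx_2^\circ+\frac{R_L(k^\circ)^2}{1+\tau s}+\frac{\gamma_1(Gx_2^\circ-k^\circ x_3^\circ)}{s}=0 .
$$

Since $Gx_2^\circ>k^\circ x_3^\circ$, zero is not an eigenvalue, and the left-hand side has positive real part elsewhere in $\operatorname{Re}s\ge0$. The equilibrium is therefore exponentially stable. ∎

**Remark 3 (Scope).** Theorem 2 concerns the true regions of attraction, with $I_{OL}$ fixed. Its gains and integrator limits are not claimed to satisfy the sufficient conditions of [1]. It does not contradict the simulations in [1], whose gain $\gamma_2=4$ is far below $\gamma_c$.

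**Remark 4 (Return condition).** In Theorem 2, a return to Mode 1 is requested only after $z$ has reached $0$. From then on, Mode 2 would keep $k<0$. Forbidding the return while $x_1<0$ therefore removes the hunting in this example.

## 5 Conclusions

We have determined when the hysteresis supervisor of the adaptive BBCU settles, for sliding motions under a constant overload that discharges the battery. Under the assumptions of Section 3.1, it settles for all admissible band widths exactly when the current limiting loop has real poles. Beyond critical damping there is an interval of stabilising gains in which narrow bands produce recurring overloads of nonvanishing size. The case study shows that this can happen with a 0.5 A band, and that exact knowledge of the regions of attraction does not prevent it.

The general theorem does not cover reaching phases, or mild overloads for which the battery is still charging. Determining the narrowest band that stops the hunting, as a function of $\gamma_2$, also remains open.
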